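# The Global Cost of a Crude Hessian: Approximate Newton under Self-Concordance and Quasi-Self-Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated approximate Newton uses a matrix that matches the Hessian only up to a spectral factor $Q$. Near the minimizer, this costs a factor $\sqrt Q$. We ask whether that factor must be paid again for every Newton step of a global method. For $M$-quasi-self-concordant functions, which include logistic regression, it need not be. From distance $R$, the deterministic oracle complexity is $Q^{5/18}(MR)^{2/3}+Q^{1/2}(MR)^{2/5}$ up to logarithmic factors, whereas combining known methods gives $Q^{1/2}(MR)^{2/3}$. For self-concordant functions the answer is the opposite: with initial gap $\Delta$, the complexity is $\Theta(\sqrt Q\,\Delta)$.

**Keywords:** Approximate Newton, Nesterov's Acceleration, Self-Concordance, Oracle Complexity

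## 1. Introduction

Fitting a model to data usually means solving

$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$

where $F$ is a regularized average of losses. Newton's method copes well with ill-conditioning, but the Hessian is expensive. It is therefore replaced by a sub-sampled, sketched or structured matrix $H$. After rescaling, the usual guarantee is

$$\nabla^2F(x)\preceq H\preceq Q\,\nabla^2F(x).\tag{2}$$

Ye, Luo and Zhang (2020) studied cheap approximations, for which $Q$ is large. In their notation $Q$ is of order $1/(1-\eta)$. They showed that momentum lowers the iteration count from $Q\log(1/\epsilon)$ to $\sqrt Q\log(1/\epsilon)$. Their theorem is local, although their logistic regression experiments start from the zero vector.

The obvious way to obtain a global bound is to take a global Newton method and solve each of its subproblems by the accelerated iteration. The cost is $\sqrt Q$ times the number of Newton steps. We ask whether this product is necessary. We consider the two standard classes in which the variation of the Hessian is measured multiplicatively, like the error in (2).

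Our contributions are as follows.

- For $M$-quasi-self-concordant functions, we give a method that needs $\tilde O\big(Q^{5/18}(MR)^{2/3}+Q^{1/2}(MR)^{2/5}\big)$ queries. Far from the minimizer, a crude Hessian thus costs a factor $Q^{5/18}$ instead of $Q^{1/2}$.
- We prove a lower bound for all deterministic methods that matches both terms up to logarithms.
- For self-concordant functions, we prove that the product is optimal up to a constant.

**Organization.** Section 2 fixes the model. Section 3 presents the method and both bounds for quasi-self-concordant functions. Section 4 treats self-concordant functions, and Section 5 concludes. The proofs are in the appendices.

### 1.1. Related Work

Quasi-self-concordance goes back to Bach (2010). Karimireddy et al. (2018) proved global, unaccelerated rates under Hessian stability, and allowed approximate Hessians. With exact Hessians, Carmon et al. (2020) and Doikov (2023) reach $\tilde O((MR)^{2/3})$ steps. Using (2) inside the ball method of Carmon et al. gives $\tilde O(\sqrt Q(MR)^{2/3})$, the best earlier bound that we know for our model.

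Most global theory for inexact Hessians bounds the additive error $\|H-\nabla^2F\|$ (Ghadimi et al., 2017; Agafonov et al., 2024; Semenov et al., 2025; Chen et al., 2026). Under (2) this error can exceed $\|\nabla^2F\|$, so those results do not answer our question.

We borrow several tools. The surrogate (6) adapts the extrapolated objective of Zhang et al. (2026), who study lazy evaluation of exact Lipschitz Hessians and also use chains of blocks in their lower bound. The main loop is a contracting proximal method (Doikov and Nesterov, 2020), damped as in Carmon et al. (2022). We surround it with recursive regularization, in the spirit of Allen-Zhu (2018), and the acceleration of Monteiro and Svaiter (2013). The lower bounds start from the classical resisting oracle, maximum function and quadratic chain (Nemirovski and Yudin, 1983; Nesterov, 2018).

The ingredients that we add are the use of the objective as its own mirror map, a bound on the curvature at an iterate by the Hessian at its *velocity* (Lemma 8), and hard functions whose chains are invisible to (2).

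## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|u\|_B=\sqrt{u^TBu}$. A star marks a minimizer or minimum value. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides a fixed power of the logarithm of the problem parameters and the inverse accuracy.

### 2.2. Assumptions

Section 3 assumes that $F\in C^3(\mathbb R^d)$ has the following properties, with known constants.

**Assumption 1** $\mu I\preceq\nabla^2F(x)\preceq LI$ for all $x$, where $\mu>0$.

**Assumption 2** $F$ is $M$-quasi-self-concordant: $|\nabla^3F(x)[u,u,v]|\le M\|v\|\,u^T\nabla^2F(x)u$.

The condition number $\kappa=L/\mu$ will appear only in logarithms. Ridge logistic regression with data $a_i$ satisfies Assumption 2 with $M=\max_i\|a_i\|$, whatever the ridge parameter. Integrating Assumption 2 gives

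$$\nabla^2F(y)\preceq e\,\nabla^2F(x)\qquad\text{whenever }\|x-y\|\le1/M.\tag{3}$$

A *query* at $x$ returns $F(x)$, $\nabla F(x)$ and some matrix $H=H(x)$ satisfying (2). We count queries only, and the output of a method counts as a query. Adding a term $\frac\lambda2\|x-y\|^2$ to $F$ preserves (2) and Assumption 2, and does not increase $\kappa$.

### 2.3. Acceleration with a Frozen Matrix

Our basic routine is accelerated approximate Newton with a fixed matrix $P\succ0$ and $z^{(-1)}=z^{(0)}$:

$$y^{(i)}=z^{(i)}+\frac{1-\theta}{1+\theta}\big(z^{(i)}-z^{(i-1)}\big),\qquad z^{(i+1)}=y^{(i)}-P^{-1}\nabla\phi(y^{(i)}).\tag{4}$$

Its classical guarantee needs curvature bounds only on a sublevel set.

**Lemma 1** *Let $\phi$ be convex and $C^2$, with $\phi(z^{(0)})-\phi^*\le g$ for some $g>0$. Suppose that $\theta^2P\preceq\nabla^2\phi\preceq P$ on $S=\{\phi\le\phi^*+12g\}$, where $0<\theta\le1$. Then $\phi(z^{(i)})-\phi^*\le2(1-\theta)^ig$.*

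## 3. Quasi-Self-Concordant Functions

We first reduce the gap by a constant factor in a normalized problem. Let $f$ satisfy Assumptions 1 and 2 with

$$\mu=1,\quad L=\kappa,\quad M=\rho\ge1,\quad f(0)-f^*\le1,\quad\|\nabla f(0)\|\le\beta,\tag{5}$$

where $\beta=3\cdot6^5$. For sufficiently large absolute constants $C_1,C_2$, set

$$K=\lceil(150\rho)^{2/5}\rceil,\qquad\ell=\lceil C_2\log(\kappa K)\rceil,\qquad\theta^{-2}=eC_1(Q+\rho^2/K^2).$$

We minimize the surrogate

$$G(x)=\sum_{k=1}^{\ell}p_kf(\tau_kx),\qquad\tau_k=1-2^{-k},\quad p_k\propto180^{-k},\quad\sum_kp_k=1.\tag{6}$$

The mirror map is $\Psi=f+\frac{K^2}2\|\cdot\|^2$, with Bregman divergence $\mathcal D(z,z')=\Psi(z)-\Psi(z')-\langle\nabla\Psi(z'),z-z'\rangle$. The method keeps a position $x^{(t)}$ and a scaled velocity $z^{(t)}$. Its subproblem at iteration $t$ is to minimize

$$\phi_\alpha(z)=\mathcal D(z,z^{(t)})+\frac{\alpha}{K^2}\,G\big((1-1/K)x^{(t)}+Kz\big).$$

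**Algorithm 1** Mirrored Approximate Newton.

1. Set $x^{(0)}=z^{(0)}=0$ and $T=32\beta K$.
2. For $t=0,\dots,T-1$:
   - Set $P=C_1\big(H(z^{(t)})+(K^2+\rho^2)I\big)$, $z=z^{(t)}$ and $\alpha=2^{-\ell}$.
   - Double $\alpha$, and replace $z$ by the result of $\lceil\ell/\theta\rceil$ steps of (4) on $\phi_\alpha$ from $z$. Repeat until $\alpha=1$ or $\mathcal D(z,z^{(t)})>K^{-3}$.
   - Set $z^{(t+1)}=z$ and $x^{(t+1)}=(1-\alpha/K)x^{(t)}+\alpha Kz$.
3. Return the point with the least value of $f$ among all $\tau_kx^{(t)}$.

### 3.1. Theoretical Analysis

**Theorem 2** *Under (5), Algorithm 1 returns $x$ with $f(x)-f^*\le3/4$. It makes $O\big((\rho+\sqrt Q\rho^{2/5})\ell^3\big)$ queries.*

The exponent $2/5$ arises as follows. Each iteration moves the velocity by $O(K^{-5/2})$, and one approximate Hessian remains valid over distance $1/\rho$. The position may move much farther.

Three reductions turn Theorem 2 into a global method. Define

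$$\mathcal T(Q,\rho)=Q^{5/18}\rho^{2/3}+Q^{1/2}\rho^{2/5}.$$

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\|x^{(0)}-x^*\|\le R$ with $MR\ge1$. A deterministic method, which need not know $R$, finds $x$ with $F(x)-F^*\le\epsilon\,(F(x^{(0)})-F^*)$ in $\tilde O(\mathcal T(Q,MR))$ queries.*

**Remark 4** *Ye et al. (2020) allow a random $H$. With $\bar H=(\mathbb EH^{-1})^{-1}$, their condition is $(1-\eta)\bar H\preceq\nabla^2F\preceq\bar H$ and $\bar H+\nabla^2F\preceq2H$. If it holds almost surely, then $H^{-1}\preceq2\bar H^{-1}$. By the matrix Chernoff bound (Tropp, 2015), the average of $O(\log(d/\delta))$ independent inverses lies between $\frac12\bar H^{-1}$ and $\frac32\bar H^{-1}$ with probability $1-\delta$. Theorem 3 therefore holds with high probability under their condition, with $Q=3/(1-\eta)$ and one more logarithmic factor.*

### 3.2. Lower Bound

**Theorem 5** *Let $Q\ge C$ and $MR\ge C$. For every deterministic method started at $0$, there are a function $F$ and answers satisfying (2) with the following properties. The function satisfies Assumption 2, has $\|x^*\|\le R$, and satisfies Assumption 1 with $\kappa\le(QMR)^C$. Each of the first*

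$$c\,\mathcal T(Q,MR)/\log^{2/3}(MR)$$

*queries has $F(x)-F^*\ge\frac13(F(0)-F^*)$.*

## 4. Self-Concordant Functions

Now let $F$ be $C^3$ on an open convex domain, have positive definite Hessian, and tend to infinity at the boundary. It is *self-concordant* if $|\nabla^3F(x)[u,u,u]|\le2(u^T\nabla^2F(x)u)^{3/2}$. A query outside the domain reports only that fact.

**Theorem 6** *Let $Q\ge C$ and $\Delta\ge C$. Over self-concordant functions with $F(x^{(0)})-F^*\le\Delta$, in unrestricted dimension, the deterministic query complexity of finding $x$ with $F(x)-F^*\le1$ is $\Theta(\sqrt Q\,\Delta)$.*

The difference from Section 3 is that a self-concordant function can have hard walls. These keep the next linear system out of reach until the current one has been solved. Table 1 collects the bounds.

| Setting | Queries | Reference |
|---|---|---|
| Near the minimizer | $O(\sqrt Q\log(1/\epsilon))$ | Ye et al. (2020) |
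| Quasi-self-concordant | $\tilde O(Q^{1/2}(MR)^{2/3})$ | Derived from Carmon et al. (2020) |
| Quasi-self-concordant | $\tilde\Theta(Q^{5/18}(MR)^{2/3}+Q^{1/2}(MR)^{2/5})$ | Theorems 3 and 5 |
| Self-concordant | $\Theta(Q^{1/2}\Delta)$ | Theorem 6 |

Table 1: Query complexity under condition (2).

## 5. Conclusion

The local factor $\sqrt Q$ of accelerated approximate Newton multiplies the whole global complexity for self-concordant functions. For quasi-self-concordant functions it falls to $Q^{5/18}$ once $MR\ge Q^{5/6}$, and this exponent is optimal.

The lower bounds cover deterministic methods in high dimension; we have not proved them for randomized methods. The constants in Algorithm 1 are large, and we make no claim about its practical speed.

## Appendix A. Proof of Lemma 1

Let $y\in S$ and $p=P^{-1}\nabla\phi(y)$. As long as $y-sp$ has stayed in $S$, we have $\phi(y-sp)\le\phi(y)-(s-s^2/2)\|p\|_P^2$. Hence it stays in $S$ for $0\le s\le1$, and the descent inequality holds at every point of $S$. In particular $\|\nabla\phi\|_{P^{-1}}^2\le2(\phi-\phi^*)$ on $S$. So $\sqrt{\phi-\phi^*}$ is $2^{-1/2}$-Lipschitz there in the $P$-norm.

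Put $v^{(i)}=z^{(i-1)}+(z^{(i)}-z^{(i-1)})/\theta$ and

$$V^{(i)}=\phi(z^{(i)})-\phi^*+\tfrac{\theta^2}2\|v^{(i)}-z^*\|_P^2 .$$

Then $V^{(0)}\le2g$. The standard proof that $V^{(i+1)}\le(1-\theta)V^{(i)}$ (Nesterov, 2018, Section 2.2) uses only the descent inequality at $y^{(i)}$ and strong convexity from $y^{(i)}$ to $z^{(i)}$ and $z^*$. It therefore suffices to show that $V^{(i)}\le2g$ implies $y^{(i)}\in S$.

We have $\|y^{(i)}-z^{(i)}\|_P\le\theta\|v^{(i)}-z^{(i)}\|_P\le2\sqrt{V^{(i)}}$. Along the segment from $z^{(i)}$ to $y^{(i)}$, the Lipschitz bound keeps $\phi-\phi^*$ at most $(1+\sqrt2)^2V^{(i)}<12g$. The segment thus stays in $S$. ∎

## Appendix B. Proof of Theorem 2

Adding a constant to $f$ does not affect the algorithm, so assume $f^*=0$. Then $\|x^*\|\le\sqrt2$ and $G(0)\le1$, and convexity gives $G(x^*)\le1/2$. Write $\|u\|_x^2=u^T\nabla^2f(x)u$. By (3),

$$e^{-1}\|u\|_x^2\le f(x+u)+f(x-u)-2f(x)\le e\|u\|_x^2\qquad\text{for }\|u\|\le1/\rho.\tag{7}$$

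**Lemma 7** *If $y=\sigma p+(1-\sigma)p'$ with $\frac14\le\sigma\le1$, then*
$$\nabla^2f(y)\preceq90\big(\nabla^2f(p)+\rho^2(f(p)+f(p'))I\big).$$

**Proof** Let $\|u\|=1/\rho$. Since $y\pm\sigma u=\sigma(p\pm u)+(1-\sigma)p'$ and $f\ge0$, convexity and (7) give

$$\sigma^2e^{-1}\|u\|_y^2\le f(y+\sigma u)+f(y-\sigma u)\le\sigma\big(2f(p)+e\|u\|_p^2\big)+2f(p').$$

Multiply by $e/\sigma^2$ and use $\rho^2\|u\|^2=1$ and $32e<90$. ∎

**Lemma 8** *For any $x,z$ and $x'=(1-1/K)x+Kz$,*
$$\nabla^2G(x')\preceq C\big(\nabla^2f(z)+\rho^2(1+f(z)+G(x)+G(x'))I\big).$$

**Proof** Let $A_k=\nabla^2f(\tau_kx')$ and $\Sigma=\sum_kp_kA_k$, so that $\nabla^2G(x')\preceq\Sigma$. Since $\tau_k=\frac13\tau_{k-1}+\frac23\tau_{k+1}$, Lemma 7 gives, for $1<k<\ell$,

$$p_kA_k\preceq\tfrac12p_{k-1}A_{k-1}+90\rho^2p_k\big(f(\tau_{k-1}x')+f(\tau_{k+1}x')\big)I.$$

Also $p_\ell A_\ell\preceq p_\ell\kappa I\preceq I$. Summing yields $\Sigma\preceq2A_1+C\rho^2(1+G(x'))I$.

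To bound $A_1$, write $x'/2=\frac14z+\frac34p'$, where

$$p'=\Big(\frac23-\frac1{3K}\Big)x'+\frac{1-1/K}{3K}\,x.$$

This is a convex combination of $0$, $\tau_2x'$ and $\tau_2x$. Hence $f(p')\le1+(G(x')+G(x))/p_2$. Apply Lemma 7 with $p=z$. ∎

**Proof of Theorem 2** Let $\delta=1/(8K(2+150T))$. We prove by induction that every iteration ends with

$$\|z^{(t+1)}-z^{(t)}\|\le150K^{-5/2},\qquad\|\nabla\phi_\alpha(z^{(t+1)})\|\le\delta.\tag{8}$$

*Step 1: the energy.* For $u\in\{0,x^*\}$, let

$$V_u^{(t)}=G(x^{(t)})+K^2\mathcal D(u/K^2,z^{(t)}).$$

Suppose that (8) holds up to iteration $t$, and put $z^+=z^{(t+1)}$. Since $\phi_\alpha-\Psi$ is convex,

$$\phi_\alpha(u/K^2)\ge\phi_\alpha(z^+)+\mathcal D(u/K^2,z^+)-\delta\|u/K^2-z^+\|.$$

By (8), $\|u-K^2z^+\|\le2+150T$. Multiply the inequality by $K^2$, add $(1-\alpha)G(x^{(t)})$, and use convexity of $G$ on both sides. This gives

$$V_u^{(t+1)}\le V_u^{(t)}-\frac\alpha K\big(G(x^{(t)})-G(u)\big)-K^2\mathcal D(z^+,z^{(t)})+\frac1{8K}.\tag{9}$$

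*Step 2: bounds on the state.* Suppose that (8) holds before iteration $t$. Then (9) gives $V_0^{(t)}\le1+2T/K\le C$. Together with strong convexity, this implies

$$G(x^{(t)})\le C,\quad\|x^{(t)}\|\le C,\quad\mathcal D(0,z^{(t)})\le C/K^2,\quad\|z^{(t)}\|\le C/K^2 .$$

We also need to bound $f(z^{(t)})$. Let $\psi(s)=f(sz^{(t)})$ and $s_0=1/(2+\rho\|z^{(t)}\|)$. We have $\int_0^1s\psi''(s)\,ds\le\mathcal D(0,z^{(t)})$, and (3) gives $\psi''(s)\le e\psi''(s+s_0)$. Since $\rho\le K^{5/2}$,

$$\int_0^1\psi''\le(1+e)\int_{s_0}^1\psi''\le\frac{C}{s_0K^2}\le C.$$

Therefore $f(z^{(t)})\le1+\beta\|z^{(t)}\|+C\le C$.

*Step 3: the inner loop.* Put $B=\nabla^2\Psi(z^{(t)})\succeq K^2I$ and $\lambda=K^{-3/2}$. The ellipsoid

$$\mathcal E=\{z:\|z-z^{(t)}\|_B\le150\lambda\}$$

has Euclidean radius at most $150K^{-5/2}\le1/\rho$. So $B/e\preceq\nabla^2\Psi\preceq eB$ on $\mathcal E$.

We claim that each run of (4), with weight $\alpha$, starts at a point $\bar z$ satisfying

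$$\mathcal D(\bar z,z^{(t)})\le\lambda^2,\qquad\|\nabla\phi_{\alpha/2}(\bar z)\|\le\delta.\tag{10}$$

For the first run, $\bar z=z^{(t)}$, and by Step 2 the gradient has norm at most $2^{-\ell}C\kappa\le\delta$. Now assume (10) for some run.

On $\mathcal E$ we have $\mathcal D(z,z^{(t)})\ge\|z-z^{(t)}\|_B^2/6$. By convexity, $\|\bar z-z^{(t)}\|_B\le3\lambda$. Since $\nabla\phi_\alpha=2\nabla\phi_{\alpha/2}-\nabla\Psi+\nabla\Psi(z^{(t)})$,

$$\|\nabla\phi_\alpha(\bar z)\|_{B^{-1}}\le2\delta/K+3e\lambda\le10\lambda.$$

For $z\in\mathcal E$ and $s=\|z-\bar z\|_B$, it follows that

$$\phi_\alpha(z)-\phi_\alpha(\bar z)\ge-10\lambda s+s^2/6.$$

The right side is always at least $-150\lambda^2$. It exceeds $1800\lambda^2$ on the boundary of $\mathcal E$, where $s\ge147\lambda$. Thus we may take $g=150\lambda^2$ in Lemma 1, and the set $S$ lies in $\mathcal E$.

For $z\in S$, strong convexity and Step 2 give

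$$\phi_\alpha(z)\le2\phi_{\alpha/2}(\bar z)+12g\le2\phi_{\alpha/2}(0)+\delta^2/K^2+12g\le C/K^2.$$

Hence $\alpha G(x')\le C$ for $x'=(1-1/K)x^{(t)}+Kz$. By (7), also $f(z)\le2f(z^{(t)})+e(150\lambda)^2\le C$. Lemma 8 and (3) now show that

$$B/e\preceq\nabla^2\phi_\alpha(z)=\nabla^2\Psi(z)+\alpha\nabla^2G(x')\preceq P\qquad(z\in S),$$

provided that $C_1$ is large enough. By (2), $\theta^2P\preceq B/e$. So Lemma 1 applies.

The function $\phi_\alpha$ is $(2\kappa+K^2)$-smooth. For large $C_2$, the run therefore ends at a point of $\mathcal E$ with gradient norm at most $\delta$. This proves (10) for the next run if the loop continues, and (8) if it stops.

*Step 4: progress.* Since $f(x^*/K^2)\le f(0)$, we have $V_{x^*}^{(0)}\le2+\sqrt2\beta\le4\beta$. Suppose that $G(x^{(t)})>3/4$ for all $t\le T$. Every iteration ends with $\alpha=1$ or $K^2\mathcal D(z^+,z^{(t)})>1/K$. By (9), it lowers $V_{x^*}$ by at least $1/(8K)$. Then $V_{x^*}^{(T)}\le0$, a contradiction.

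So some $G(x^{(t)})\le3/4$, and hence some $f(\tau_kx^{(t)})\le3/4$. There are at most $T\ell\lceil\ell/\theta\rceil$ steps of (4), each using $O(\ell)$ queries. Finally, $T/\theta=O(K\sqrt Q+\rho)$. ∎

## Appendix C. Proof of Theorem 3

A *solver* receives a function $f$ satisfying Assumptions 1 and 2, a point $x$, a bound $\Delta\ge f(x)-f^*$ and an accuracy $\xi$. It returns $x'$ with $f(x')-f^*\le\xi\Delta$. We may assume $f(x')\le f(x)$. The *size* of the input is $\rho=M\sqrt{\Delta/\mu}$. A solver has *cost* $\omega$, a nondecreasing function, if it uses $\tilde O(\omega(\rho))$ queries. Let $W(\rho)=\rho+\sqrt Q\rho^{2/5}$.

**Lemma 9** *There is a solver of cost $\sqrt Q+W(\rho)$.*

**Proof** If $\rho\le1/7$, the set $\{f\le f^*+12\Delta\}$ lies within distance $1/M$ of $x$. Lemma 1 with $P=eH(x)$ and $\theta^{-2}=e^2Q$ then finishes in $O(\sqrt Q\log(2/\xi))$ queries. Call this the local run.

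While $\rho>1/7$, repeat the following round. With $b=6^{10}$, call the solver recursively on $f_1=f+\frac{(b-1)\mu}2\|\cdot-x\|^2$, with bound $\Delta$ and accuracy $1/\kappa$. This input has size $\rho/\sqrt b$. The result satisfies

$$f(x')\le f(x),\qquad\|\nabla f_1(x')\|^2\le2b\mu\Delta,\qquad(b-1)\mu\|x'-x\|^2\le2\Delta.$$

Thus $\|\nabla f(x')\|\le\sqrt{8b\mu\Delta}\le\beta\sqrt{\mu\Delta}$. The function $u\mapsto f(x'+\sqrt{\Delta/\mu}\,u)/\Delta$ satisfies (5) with parameter $\max\{1,\rho\}$. Run Algorithm 1 on it, and replace $\Delta$ by $3\Delta/4$.

Let $N(\rho)$ bound the queries made in all rounds, so that $N(\rho)=0$ for $\rho\le1/7$. By Theorem 2, for a single polylogarithmic factor $A$ valid throughout the recursion,

$$N(\rho)\le\sum_{j\ge0}\big[N(\rho_j/\sqrt b)+AW(\rho_j)\big],\qquad\rho_j=(3/4)^{j/2}\rho.$$

Here $AW(\rho_j)$ also covers the local run of the recursive call. For $a\le1$ we have $W(a\rho)\le a^{2/5}W(\rho)$. Hence $\sum_jW(\rho_j)\le18W(\rho)$ and $W(\rho_j/\sqrt b)\le W(\rho_j)/36$. Induction on the recursion depth gives $N(\rho)\le36AW(\rho)$. ∎

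**Lemma 10** *Suppose there is a solver of cost $\omega$. Given $y$ and $\xi\le1/6$, one can find $x$ with $\|\nabla f(x)\|\le2\xi\mu r$ in $\tilde O(\omega(2Mr))$ queries, where $r=\|y-x^*\|$ need not be known.*

**Proof** For $j=\lceil\log_2\kappa\rceil,\dots,0$, let $\mu_j=2^j\mu$ and $f_j=f+\frac{\mu_j-\mu}2\|\cdot-y\|^2$. Each $f_j$ has its minimizer within distance $r$ of $y$. We maintain $\|\nabla f_j(x)\|\le2\mu_jr$ at the start of stage $j$. Initially this holds for $x=y$.

Call the solver on $f_j$ with $\Delta=\|\nabla f_j(x)\|^2/(2\mu_j)$ and accuracy $\xi^2/\kappa$. The size is at most $2Mr$. The result satisfies $\|\nabla f_j(x')\|\le2\xi\mu_jr$, and hence $\|x'-y\|\le(1+2\xi)r$. For $j\ge1$, it follows that $\|\nabla f_{j-1}(x')\|\le(1+6\xi)\mu_{j-1}r$. This restores the invariant. ∎

**Lemma 11** *There is a solver of cost $\sqrt Q+\mathcal T(Q,\rho)$.*

**Proof** It suffices to halve $\Delta$. Let $N=\lceil(\rho Q^{-5/6})^{2/3}\rceil$ and $\lambda=N^2\mu$. Starting from $v=x$ and $A=1/\mu$, perform $2N$ Monteiro–Svaiter steps as follows.

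Choose $a>0$ with $\lambda a^2=A+a=:A^+$, and put $y=(Ax+av)/A^+$. Apply Lemmas 9 and 10 to $f+\frac\lambda2\|\cdot-y\|^2$, from $y$, with $\xi=1/12$. Let $r$ be the distance from $y$ to its minimizer. The result $x^+$ and $g=\nabla f(x^+)$ satisfy

$$\|x^+-y\|\ge5r/6,\qquad\|g+\lambda(x^+-y)\|\le\lambda r/3\le\tfrac\lambda2\|x^+-y\|.$$

Set $v^+=v-ag$. For $E=A(f(x)-f^*)+\frac12\|v-x^*\|^2$, convexity gives

$$E^+-E\le A^+\Big(\langle g,x^+-y\rangle+\frac{\|g\|^2}{2\lambda}\Big)\le-\tfrac38A^+\lambda\|x^+-y\|^2.$$

Initially $E\le2\Delta/\mu$. Each step increases $\sqrt A$ by at least $1/(2\sqrt\lambda)$. So at the end $A\ge4/\mu$, and the gap is at most $\Delta/2$.

Since $A^+\lambda\ge N^2$, the same inequality gives $\sum r^2\le8\Delta/(\mu N^2)$. The mean of $Mr$ is therefore at most $2\rho N^{-3/2}$. By concavity of $W$, the number of queries is

$$\tilde O\big(N\sqrt Q+N\,W(4\rho N^{-3/2})\big).$$

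If $\rho\le Q^{5/6}$, then $N=1$ and $W(4\rho)=O(\sqrt Q\rho^{2/5})$. Otherwise the bound is $\tilde O(NQ^{5/6})=\tilde O(Q^{5/18}\rho^{2/3})$. ∎

**Proof of Theorem 3** Apply Lemma 10 to $F$ from $x^{(0)}$, using the solver of Lemma 11. The result has $F(x)-F^*\le2\xi^2\mu r^2\le4\xi^2(F(x^{(0)})-F^*)$. Take $\xi=\min\{1/6,\sqrt\epsilon/2\}$. ∎

## Appendix D. Proof of Theorem 5

Symbols introduced in this appendix and the next are local to them.

We first build one block. It is a chain with weak anchoring terms, which raise its small eigenvalues enough to hide it from (2).

Let $m,k$ be positive integers with $k^3\le m^2$. Put $n=2mk$ and $a=m/k^{3/2}\ge1$. Divide $\{1,\dots,n\}$ into $k$ consecutive cells of length $2m$. Let $I_j$ be the second half of cell $j$, and let $u_j=m^{-1/2}\mathbf 1_{I_j}$. On $\mathbb R^{2n}$, define

$$q(x)=\sum_{l<n}(x_l-x_{l+1})^2+\sum_{l>n}x_l^2,\qquad N_0=\sqrt{a^2+q},\qquad N_j=\sqrt{a^2+q+\langle u_j,x\rangle^2},$$

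$$\varphi(x)=a(N_0-a)+\frac a{3m^2}\sum_{j=1}^k(N_j-a)-\frac{x_1}{\sqrt n}.$$

Write $\mathbf 1$ for the indicator of $\{1,\dots,n\}$.

**Lemma 12** *The function $\varphi$ is convex and $(7/a)$-quasi-self-concordant. It satisfies $\|\nabla\varphi\|\le4a$ and $\nabla^2\varphi\preceq(6a/N_0)I$. Moreover, $\varphi(x)\ge-1-x_l/\sqrt n$ for every $l\le n$, and $\varphi(s\mathbf 1)\le-s/(2\sqrt n)$ for $s\ge0$.*

**Proof** Each $N_j$ has the form $N=\sqrt{a^2+\|\Gamma x\|^2}$ with $\|\Gamma\|\le\sqrt5$, and $\|\Gamma\|\le2$ for $j=0$. With subscripts denoting directional derivatives,

$$N_{uu}=\frac{\|\Gamma u\|^2-N_u^2}{N},\qquad N_{uuv}=-\frac{2N_uN_{uv}+N_vN_{uu}}N.$$

We have $|N_u|\le\|\Gamma u\|$ and $a^2\|\Gamma u\|^2/N^3\le N_{uu}\le\|\Gamma u\|^2/N$. Together with $N_{uv}^2\le N_{uu}N_{vv}$, these give $|N_{uuv}|\le3\|\Gamma v\|N_{uu}/a$. Summing over the terms proves the derivative bounds.

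Next, $a(N_0-a)\ge\sqrt{1+q}-1\ge\sqrt q-1$ and $x_1\le x_l+\sqrt{nq}$. These give the lower bound. Finally $q(s\mathbf 1)=0$, so $\varphi(s\mathbf 1)\le s/(3\sqrt{mk})-s/\sqrt n\le-s/(2\sqrt n)$. ∎

Call $i\in\{0,\dots,n-1\}$ a *cut* if no $I_j$ contains both $i$ and $i+1$. There are $k(m+1)$ cuts.

**Lemma 13** *Let $i$ be a cut, and suppose $x_{i+1}=\dots=x_n=0$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}(e_1,\dots,e_i,x)$, and put*

$$\hat H=2\Pi\nabla^2\varphi(x)\Pi+\frac{12a}{N_0}(I-\Pi).$$

*Then $\nabla^2\varphi(x)\preceq\hat H\preceq436m^2\nabla^2\varphi(x)$.*

**Proof** Write $A=\nabla^2\varphi(x)$, $v'=\Pi v$ and $v''=v-v'$. The first inequality follows from $\|v\|_A^2\le2\|v'\|_A^2+2\|v''\|_A^2$ and Lemma 12.

For the second, each $N$ as above satisfies $NN_{vv}\ge\min_s\|\Gamma(v-sx)\|^2$. Choose $w=v-sx$ to minimize $q(w)$. If $I_j$ lies beyond $i$, then $\langle u_j,x\rangle=0$ and $N_j=N_0$. Hence

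$$\frac{N_0}a\|v\|_A^2\ge q(w)+\frac1{3m^2}\sum_{j:\,\min I_j>i}\langle u_j,w\rangle^2.$$

Let $q_j$ be the part of $q(w)$ from differences within cell $j$. Every coordinate of $w$ in that cell is within $\sqrt{2mq_j}$ of $\langle u_j,w\rangle/\sqrt m$. The squares of these coordinates therefore sum to at most $8m^2q_j+4\langle u_j,w\rangle^2$.

Since $i$ is a cut, every cell that extends beyond $i$ has $\min I_j>i$. So

$$\|v''\|^2\le\sum_{l>i}w_l^2\le12m^2\frac{N_0}a\|v\|_A^2.$$

It follows that $v^T\hat Hv\le4\|v\|_A^2+(36a/N_0)\|v''\|^2\le436m^2\|v\|_A^2$. ∎

**Proof of Theorem 5** Let $m=\lfloor\sqrt{Q/1308}\rfloor$. We use $K$ blocks, in one of two regimes:

1. $K=1$, any $k\le m^{2/3}$, and $h=2$.
2. $K\ge1$, $k=\lfloor m^{2/3}\rfloor$, and $h=C\log(nK)$ with $C$ large. Here $a\le3$.

*The function.* Let $U_1,\dots,U_K\in\mathbb R^{3nK\times2n}$ have orthonormal columns and mutually orthogonal ranges. Put

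$$t_j=\varphi(U_j^Tx)-jh,\qquad\Lambda_j=\log\sum_{l\le j}e^{t_l}.$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $w_1=1$ and $w_j=\zeta(t_j-\Lambda_{j-1}+h-2)$ for $j>1$. With $\nu=1/(32hn^2K^2)$, define

$$F(x)=\log\sum_{j\le K}w_je^{t_j}+\frac\nu2\|x\|^2,\qquad F_j(x)=\Lambda_j+\frac\nu2\|x\|^2.$$

In regime 1, $F=F_1$ is $(7/a)$-quasi-self-concordant. Consider regime 2. With $\pi_l=e^{t_l-\Lambda_j}$,

$$u^T\nabla^2F_j\,u=\sum_{l\le j}\pi_l\,u^T\nabla^2t_l\,u+\frac12\sum_{l,l'\le j}\pi_l\pi_{l'}\langle\nabla t_l-\nabla t_{l'},u\rangle^2+\nu\|u\|^2.\tag{11}$$

Differentiate along a unit vector $v$. By Lemma 12, $|\partial_v\pi_l|\le C\pi_l$, each $t_l$ is $7$-quasi-self-concordant, and $(u^T\nabla^2t_l\,v)^2\le6u^T\nabla^2t_l\,u$. The Cauchy–Schwarz inequality then shows that $F_j$ is $C$-quasi-self-concordant.

The cutoffs change this very little. Indeed,

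$$\log\sum_{l\le j}w_le^{t_l}-\Lambda_j=\log\Big(1-\sum_{l\le j}(1-w_l)\pi_l\Big).\tag{12}$$

On the support of $1-w_l$ we have $\pi_l\le e^{3-h}$. The first three derivatives of every $t_l$ and $\Lambda_l$ are bounded by $C$. So (12) and its first three derivatives are bounded by $CKe^{-h}\le\nu/2$. Hence $F$ is $C$-quasi-self-concordant. In both regimes it is $C$-smooth and $\nu/2$-strongly convex.

*The minimum.* Take $x=8Kh\sqrt n\sum_jU_j\mathbf 1$. Every block then has $\varphi\le-4Kh$, and $\frac\nu2\|x\|^2=Kh$. Thus $F^*\le-3Kh$, while $F(0)\le0$.

For any $x$, one of the $nK$ chain coordinates is at most $\|x\|/\sqrt{nK}$. Lemma 12 and (12) give

$$F(x)\ge-2-Kh-\frac{\|x\|}{n\sqrt K}+\frac\nu2\|x\|^2.$$

Comparing with the bound on $F^*$ yields $\|x^*\|\le64hnK^{3/2}$.

*The adversary.* There are $K$ stages. At the start of stage $j$, fix the range of $U_j$ orthogonal to all earlier ranges and queries. The stage has one query for each cut, in increasing order.

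When the query for cut $i$ arrives, the first $i$ columns of $U_j$ are fixed. Choose the following columns, up to the next cut or to $n$, inside the range and orthogonal to all queries so far. There is room because a stage has at most $n$ queries. At the end of the stage, complete $U_j$ arbitrarily.

At such a query, coordinates $i+1,\dots,n$ of $U_j^Tx$ vanish, so $t_j\ge-1-jh$. For $l>j$ we have $t_l=-lh$, so $w_l$ vanishes near $x$. Thus $F(x)$ and $\nabla F(x)$ depend only on what has been fixed. The same is true of $U_j\hat HU_j^T$, which involves only $N_0$ and the restriction of $\varphi$ to the range of $\Pi$.

To answer the query, replace $\nabla^2t_j$ in (11) by $U_j\hat HU_j^T$ and multiply the resulting matrix by $3/2$. By (12), $\frac12\nabla^2F_j\preceq\nabla^2F\preceq\frac32\nabla^2F_j$ at $x$. By Lemma 13, the answer satisfies (2), since $3\cdot436m^2\le Q$.

There are at least $mkK$ such queries. Each has $F(x)\ge-2-Kh\ge-2Kh$, and therefore

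$$F(x)-F^*\ge-F^*/3\ge(F(0)-F^*)/3.$$

*The parameters.* Let $\rho=MR$. After rescaling $x$, we need only that the quasi-self-concordance constant times $\|x^*\|$ is at most $\rho$.

In regime 1 this product is at most $Ck^{5/2}$, which gives the lower bound $c\,m\min\{\rho^{2/5},m^{2/3}\}$. This proves the theorem when $\rho\le m^{5/3}$.

If $\rho>m^{5/3}$, then $\mathcal T(Q,\rho)=O(m^{5/9}\rho^{2/3})$. In regime 2 the product is at most $Cm^{5/3}K^{3/2}\log(nK)$. Taking $K=\lfloor(c\rho/(m^{5/3}\log\rho))^{2/3}\rfloor$ gives the lower bound $c\,m^{5/9}(\rho/\log\rho)^{2/3}$. If this $K$ is zero, the bound $c\,m^{5/3}$ from regime 1 is already as large, up to a constant. In all cases $\kappa=O(hn^2K^2)$ is polynomial in $Q\rho$. ∎

## Appendix E. Proof of Theorem 6

**Upper bound.** This is the inexact damped Newton method (compare Zhang and Xiao, 2015). At $x$, let $g=\nabla F(x)$, $A=\nabla^2F(x)$ and $\lambda=\|g\|_{A^{-1}}$. Put $\omega_*(s)=-s-\log(1-s)$. We use two standard inequalities (Nesterov, 2018, Chapter 5), valid when the argument of $\omega_*$ is less than one:

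$$F(x)-F^*\le\omega_*(\lambda),\qquad F(x+p)\le F(x)+\langle g,p\rangle+\omega_*(\|p\|_A).$$

If the gap exceeds $1$, then $\lambda>1/2$. Apply Lemma 1 to $\langle g,p\rangle+\frac12\|p\|_A^2$ with $P=H(x)$. After $O(\sqrt Q)$ steps its value is at most $-\lambda^2/4$, so $-\langle g,p\rangle/\|p\|_A\ge\lambda/\sqrt2$. A step of $A$-length $1/5$ along $p$ lowers $F$ by more than $1/25$.

Each product $Av$ can be replaced by $(\nabla F(x+sv)-g)/s$. The error in the $A^{-1}$-norm is $O(s\|v\|_H^2)$, so one query gives any desired accuracy. Thus $O(\sqrt Q\,\Delta)$ queries suffice.

**Lower bound.** Fix positive integers $m,K$.

*One tube.* On $\mathbb R^{m(K+1)}$, define

$$\|y\|_B^2=y_1^2+m\sum_{i<m}(y_i-y_{i+1})^2+m\sum_{i>m}y_i^2.$$

Let $\mathbf 1$ be the indicator of $\{1,\dots,m\}$. Then $B\mathbf 1=e_1$ and $\|\mathbf 1\|_B=1$. By Cauchy–Schwarz, $y_i^2\le2\|y\|_B^2$ for $i\le m$, and $I/(2m)\preceq B\preceq5mI$.

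Fix a smooth function $r$ with $r(t)=0$ for $t\le1$ and $r(t)=t$ for $t\ge2$. For a large absolute constant $\Lambda\ge8$, put

$$w(t)=\Lambda\sqrt{2-\frac1{1+t}},\qquad\sigma(t,y)=w(t)^2-\|y-r(t)\mathbf 1\|_B^2.$$

The tube $\{t>0,\ \sigma>0\}$ is the intersection, over $\|p\|_{B^{-1}}=1$, of the sets

$$\{t>0,\ \langle p,y\rangle<w(t)+r(t)\langle p,\mathbf 1\rangle\}.$$

For large $\Lambda$ we have $w''\le-|r''|$, so the tube is convex.

Let $\xi=y-r(t)\mathbf 1$, and use dots for derivatives along a line. Then $\ddot\xi=-r''\dot t^2\mathbf 1$ and $\dddot\xi=-r'''\dot t^3\mathbf 1$, and both vanish outside $1\le t\le2$. In the tube $\|\xi\|_B\le\sqrt2\Lambda$. For large $\Lambda$, it follows that

$$-\ddot\sigma=\frac{2\Lambda^2\dot t^2}{(1+t)^3}+2\|\dot\xi\|_B^2+2\xi^TB\ddot\xi\ \ge\ \frac{\Lambda^2\dot t^2}{(1+t)^3}+2\|\dot\xi\|_B^2,\tag{13}$$

$$|\dddot\sigma|\le\frac{6\Lambda^2|\dot t|^3}{(1+t)^4}+6|\dot\xi^TB\ddot\xi|+2|\xi^TB\dddot\xi|\le C(-\ddot\sigma)\frac{|\dot t|}t.$$

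The second derivative of $-\log\sigma$ is $h=-\ddot\sigma/\sigma+\dot\sigma^2/\sigma^2$. Its third derivative is therefore at most $Ch|\dot t|/t+5h^{3/2}$ in absolute value.

*The function.* With $b=2\Lambda$ and orthogonal matrices $U_j$, define, for $s>0$ and points inside all the tubes,

$$F_0(s,y^0,\dots,y^{K-1})=\frac s{b^{2K}}-\log s-\sum_{j=0}^{K-1}\log\frac{\sigma(s/b^j,U_j^Ty^j)}{2\Lambda^2}.$$

Its second derivative along a line is $(\dot s/s)^2+\sum_jh_j$. In every block $|\dot t|/t=|\dot s|/s$. Hence $|\dddot F_0|\le C\ddot F_0^{3/2}$, with $C$ independent of $m$ and $K$. The function tends to infinity at the boundary. So $F=C'F_0$ is self-concordant for an absolute constant $C'\ge1$.

Each block contributes a nonnegative amount to $F_0$, and at most $\log2$ when $\xi=0$. Starting from $(1,0,\dots,0)$, the gap is therefore $O(K)$, and

$$F_0^*\le1-2K\log b+K\log2.\tag{14}$$

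*The adversary.* Stage $j=0,\dots,K-1$ consists of $m$ queries. After receiving its $i$-th query, choose column $i$ of $U_j$ orthogonal to the earlier columns and to the $y^j$-components of all queries so far. The block dimension leaves room for this. Complete $U_j$ at the end of the stage.

Consider a query in stage $j$. The values of all the $\sigma$'s, and hence feasibility, are determined by what has been fixed. Suppose the query is feasible. Its $m$-th coordinate in block $j$ is zero, so

$$r(s/b^j)^2\le2\|\xi\|_B^2<b^2.$$

Thus $s<b^{j+1}$, and $r$ vanishes near the query in all later blocks. The $y$-gradients of those blocks are known multiples of their query components. The gradient in block $j$ uses only its first $i$ columns. So $F$ and $\nabla F$ are determined.

The Hessians of earlier blocks are known exactly. In block $j$ and later blocks we have $t<b$, and (13) gives

$$c(\dot t^2+\|\dot y\|_B^2)\le-\ddot\sigma\le C(\dot t^2+\|\dot y\|_B^2).$$

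In the Hessian of each such block, replace $-\ddot\sigma$ by $C(\dot t^2+5m\|\dot y\|^2)$. This form does not depend on any hidden column. The resulting matrix satisfies (2) with factor $O(m^2)$.

Every feasible query among the first $mK$ has $s<b^K$, and hence $F_0\ge-K\log b$. By (14), its gap is at least $K\log\Lambda-1>1$. Taking $m=\lfloor c\sqrt Q\rfloor$ and $K=\lfloor c\Delta\rfloor$ completes the proof. ∎
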